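# Particle Reuse in Probabilistic Control Barrier Functions: A Worst-Case Asymptotic Threshold at State Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle-based safety filters use random samples both to choose a control input and to certify its Conditional Value at Risk (CVaR). The certificate that Echigo et al. proposed for probabilistic Control Barrier Functions (CBFs) is derived for an input fixed in advance. This paper asks whether one set of $n$ particles can serve both purposes. We study the worst case, as $n\to\infty$ at a fixed risk level $\alpha\le1/2$, over Lipschitz control-affine systems with Gaussian uncertainty, a convex Lipschitz barrier and a compact convex input set. If the state dimension $n_x$ is at most five, or the input is scalar, the probability of a false certificate is asymptotically at most an explicit chi-squared tail. This tail is below the nominal level when there are not too many inputs. If $n_x\ge6$, with at least two inputs and a positive decay rate, the worst-case probability tends to one. The extra margin then needed is $n^{-2/(n_x-2)}$, up to logarithmic factors. The failing systems depend on $n$ and have a very large input gain, a quantity the certificate ignores.

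## I. Introduction

A CBF safety filter changes a desired input as little as possible, subject to a constraint on the growth of a barrier function [2]. When the state is only estimated, this growth is random, and it is natural to constrain its CVaR. Echigo, van Wijk, Mestres, Daş, Burdick and Ames [1] do so with a convex program built from Gaussian particles. Their constraint combines the empirical CVaR, a Dvoretzky–Kiefer–Wolfowitz (DKW) correction, and a tail term of order $(n\ln n)^{-1/2}$. The tail term depends on the system through a single sub-Gaussian parameter.

The input returned by this program depends on the particles, so a confidence bound for a fixed input does not apply to it. Corollary 1 of [1] covers barrier increments in which input and noise separate additively. For other systems, Remark 2 of [1] turns to verification with new samples, and reports that it never failed in the experiments.

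We ask for which systems that verification is needed. One would expect the number of inputs to decide, since the inputs are what is fitted to the particles. We find that, from two inputs on, there is a sharp threshold in the dimension of the *state*.

**Related Works.** Feasibility bounds for sample average approximation [5], [6] depend on the size of the decision set and on a modulus of continuity in the decision. Here that means the input gain, which the sub-Gaussian parameter does not control. Those bounds therefore give no uniform guarantee over the systems of [1]. Scenario theory [7] and its extensions to empirical CVaR [8], [9] need no such modulus. However, they bound the probability of exceeding a threshold, whereas CVaR also depends on the size of the excess.

Overfitting in stochastic convex optimization was exhibited in [10]. Feldman [11] showed that, for bounded convex losses on a disc, some empirical minimizer can fail at every sample size. Our counterexample borrows his device of steep caps along a circle, and the idea of storing the sample in the decision [12]. In our setting the solution is unique and all losses come from one convex Lipschitz barrier. Carmon, Livni and Yehudayoff [13] analyze Lipschitz losses by separating a linear part from a nonnegative remainder, and our Lemma 5 is in that spirit.

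A direct use of Bronshtein's entropy bound for convex functions [14] gives a root-$n$ rate only for $n_x\le3$, and the rate $n^{-2/n_x}$ for $n_x\ge5$. We show that exactly two dimensions can be removed at the filter's solution. To our knowledge, neither this exponent nor the resulting threshold was known.

**Statement of Contributions.** Under the assumptions of Section II, and in the worst case over systems as $n\to\infty$, we prove three results.

1. For $n_x\ge6$, an extra margin of $n^{-2/(n_x-2)}$ times a power of $\ln n$ drives the probability of a false certificate to zero, whatever the input gain (Theorem 1).
2. For $n_x\le5$ or a scalar input, the unmodified filter's probability of a false certificate is asymptotically at most a chi-squared tail. With two inputs and $\alpha=\delta=0.1$, this tail is below $0.003$ (Theorem 2).
3. For $n_x\ge6$, at least two inputs and a positive decay rate, the unmodified filter can fail with probability tending to one. The margin in the first result is optimal up to logarithms (Theorem 3).

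Section II states the problem. Section III proves the two positive results, and Section IV constructs the counterexample.

## II. Problem Setup

Consider one step of the system
$$x^+=f(x)+g(x)u+d,\qquad x\in\mathbb R^{n_x},\quad u\in\mathcal U\subset\mathbb R^{n_u}.\tag{1}$$
The maps $f$ and $g$ have Lipschitz constants $L_f$ and $L_g$, the latter in operator norm.

**Assumption 1.** The vectors $x\sim\mathcal N(\mu_x,\Sigma_x)$ and $d\sim\mathcal N(\mu_d,\Sigma_d)$ are independent. The covariances may be singular.

**Assumption 2.** The safe set is $\{h\le0\}$, where $h$ is convex and $L_h$-Lipschitz. The set $\mathcal U$ is compact and convex, with $u_{\max}:=\max_{u\in\mathcal U}\|u\|>0$.

For a decay rate $\gamma\in[0,1]$, the barrier increment is $\Delta h(u):=h(x^+)-\gamma h(x)$. Its sub-Gaussian parameter in [1] is $c_0\sigma$, where $c_0>0$ is a constant and
$$\sigma^2:=L_h^2(L_f+L_gu_{\max}+\gamma)^2\lambda_{\max}(\Sigma_x)+L_h^2\lambda_{\max}(\Sigma_d).$$
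We assume $\sigma>0$.

Write $(x,d)=(\mu_x+\Sigma_x^{1/2}\xi_1,\ \mu_d+\Sigma_d^{1/2}\xi_2)$ with $\xi=(\xi_1,\xi_2)$ standard Gaussian. The particles $\xi^1,\dots,\xi^n$ are independent copies of $\xi$, and a superscript $i$ denotes evaluation at $\xi^i$. Let $P$ denote integration over $\xi$ with the particles held fixed, and let $P_n$ denote the particle average.

Put $Y_{u,\theta}:=(\Delta h(u)-\theta)_+$. By [3],
$$R(u):=\operatorname{CVaR}_\alpha(\Delta h(u))=\min_\theta\Psi(u,\theta),\qquad \Psi(u,\theta):=\theta+\frac1\alpha PY_{u,\theta}.$$
Fix $\alpha,\delta\in(0,1/2]$ and set
$$\varepsilon:=\sqrt{\frac{\ln(2/\delta)}{2n}},\qquad C_{\rm tail}:=\frac{c_0\sigma\varepsilon}{\alpha\sqrt{2\ln(1/\varepsilon)}}.$$
Throughout, $n$ is large, and in particular $\varepsilon<\alpha$. For an extra margin $s\ge0$, define
$$\hat\Psi(u,\theta):=C_{\rm tail}+\sigma s+\theta+\frac1\alpha\Big(P_nY_{u,\theta}+\varepsilon\max_iY^i_{u,\theta}\Big).\tag{2}$$

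**Problem 1.** Given $u_{\rm des}$, minimize $\|u-u_{\rm des}\|^2$ over $(u,\theta)\in\mathcal U\times\mathbb R$ subject to $\hat\Psi(u,\theta)\le0$.

For $s=0$ this is the filter of [1], whose DKW correction follows [4]. Indeed, after its slack variables are eliminated, the constraint function of [1] equals (2) for $\theta\le\max_i\Delta h^i(u)$. Both functions increase for larger $\theta$, so they admit the same inputs.

When Problem 1 is feasible, its optimal input $\hat u$ is unique. Our object of study is the worst-case probability of a false certificate,
$$p_n(s):=\sup\ \mathbb P\big(\text{Problem 1 is feasible and }R(\hat u)>0\big).$$
The supremum is over all *instances*, meaning all choices of the data above with $n_x,n_u,\alpha,\delta,\gamma,c_0$ fixed.

*Notation.* Implicit constants depend only on these six parameters, and $\tilde O$ also hides powers of $\ln n$. The abbreviation "w.h.p." means outside an event whose probability tends to zero uniformly over instances. We write $N(\mathcal A,t)$ for the covering number of a function class $\mathcal A$ at radius $t$ in the supremum norm.

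## III. Proposed Approach

Only the shape of $h$ near the predicted next state affects the risk. We show that this shape either belongs to a short list fixed before sampling, or is essentially a function of $n_x-2$ variables. The proofs do not use the concentration bounds of [1].

After rescaling $h$ and the state, we may assume $L_h=\sigma=1$. Define
$$y_u:=f(\mu_x)+g(\mu_x)u+\mu_d,\qquad W_u:=x^+-y_u,$$
$$H:=h-\gamma h(\mu_x),\qquad D:=\gamma\big(h(x)-h(\mu_x)\big).$$
Then $\Delta h(u)=H(y_u+W_u)-D$, and the definition of $\sigma$ gives
$$\|W_u\|\le\|\xi\|,\qquad |D|\le\|\xi\|,\qquad \|W_u-W_{u'}\|\le\|\xi\|\,\frac{\|u-u'\|}{u_{\max}}.\tag{3}$$
In particular, $|\Delta h(u)-H(y_u)|\le2\|\xi\|$ and $R(u)\le H(y_u)+O(1)$.

Let $\hat\theta$ be the smallest minimizer of $\hat\Psi(\hat u,\cdot)$. It lies between the least and greatest of the $\Delta h^i(\hat u)$. Put
$$\varphi(w):=H(y_{\hat u}+w)-\hat\theta,\qquad Z:=\varphi(W_{\hat u})-D,\qquad Y:=Z_+=Y_{\hat u,\hat\theta}.$$
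Call particle $i$ *active* if $Z^i>0$. The right derivative of $\hat\Psi(\hat u,\cdot)$ at $\hat\theta$ is nonnegative, so at most $\alpha n$ particles are active.

Let $r:=\ln n$ and $\mathbb B:=\{\|\xi\|\le r\}$. All particles lie in $\mathbb B$ w.h.p. It therefore suffices to study the event $\mathcal E$ that they all lie in $\mathbb B$, Problem 1 is feasible, and $R(\hat u)>0$. Feasibility implies $P_n\Delta h(\hat u)\le0$. Together with (3) and $R(\hat u)>0$, this gives, on $\mathcal E$,
$$|H(y_{\hat u})|\le2r,\qquad|\hat\theta-H(y_{\hat u})|\le2r.\tag{4}$$
Writing $Y_{\max}:=\max_iY^i$ and using $\hat\Psi(\hat u,\hat\theta)\le0$, we also have on $\mathcal E$
$$0<\alpha\Psi(\hat u,\hat\theta)\le(P-P_n)Y-\varepsilon Y_{\max}-\alpha(C_{\rm tail}+s).\tag{5}$$

### A. Two Flat Directions of the Barrier

A *tube* is the set of points within distance $n^6$ of a line in $\mathbb R^{n_x}$. Inside a tube, the barrier has few local shapes.

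**Lemma 1 (Shapes in a Tube).** Let $y$ range over the points of a tube with $|H(y)|\le2r$. The functions $w\mapsto H(y+w)$ on $\{\|w\|\le r\}$ have a $5n^{-2}$-net of size $n^{O(1)}$.

*Proof.* Take $n^{O(1)}$ parallel lines that come within $n^{-2}$ of every point of the tube, and an $n^{-2}$-net of the ball $\{\|w\|\le r\}$. For each $w$ in the net, clip the function $H(\cdot+w)$ to $[-4r,4r]$. By convexity, its total variation along any line is at most $16r$. Each line can thus be cut into $n^{O(1)}$ intervals on which all these clipped functions vary by at most $n^{-2}$.

Assign each $y$ to the interval containing a nearest point on the lines. Since $|H(y)|\le2r$, no clipping occurs at that point. Two points assigned to the same interval therefore give functions within $5n^{-2}$ of each other. ∎

Outside a few tubes, convexity supplies one flat direction, and optimality of $\hat u$ supplies a second.

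**Lemma 2 (Flat Directions).** There is a family of $n^{O(1)}$ tubes, independent of the particles, such that on $\mathcal E$ at least one of the following holds.

(a) The point $y_{\hat u}$ lies in one of the tubes.

(b) We have $\hat\Psi(\hat u,\hat\theta)=0$. Moreover, there are orthonormal vectors $e_1,e_2$, a number $b$, and subgradients $p_i\in\partial\varphi(W^i_{\hat u})$ for the active $i$, such that
$$|\langle p,e_1\rangle-b|=O(n^{-4}),\qquad|\langle p_i,e_2\rangle|=O(n^{-4})$$
for every subgradient $p$ of $\varphi$ at a point of $\{\|w\|\le r\}$ and every active $i$.

If $n_u=1$ or $n_x=1$, then (a) always holds.

*Proof.* The last claim holds because all $y_u$ then lie on one line.

*First direction.* Let $K(y)$ be the convex hull of all subgradients of $H$ at points within distance $r$ of $y$. It lies in the unit ball. Monotonicity of the subdifferential gives
$$\langle p-p',y-y'\rangle\ge-4r\qquad\text{for }p\in K(y),\ p'\in K(y').$$
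Put $\eta=n^{-4}$, and call $y$ *curved* if $K(y)$ contains a ball of radius $\eta$. Take distinct curved points $y,y'$ with ball centers $c,c'$, and let $e=(y-y')/\|y-y'\|$. Choosing $p=c-\eta e$ and $p'=c'+\eta e$ yields
$$(2\eta-\|c-c'\|)\,\|y-y'\|\le4r.$$
Hence $\|c-c'\|\le\eta$ forces $\|y-y'\|\le4rn^4\le n^6$. The unit ball splits into $n^{O(1)}$ sets of diameter at most $\eta$, so $n^{O(1)}$ tubes cover all curved points.

If $y_{\hat u}$ is not curved, John's ellipsoid theorem shows that $K(y_{\hat u})$ has width at most $2n_x\eta$ in some direction $e_1$.

*Second direction.* Define the nested compact sets
$$\mathcal U_\rho:=\{u\in\mathcal U:\|u-u_{\rm des}\|\le\rho\},\qquad S_\rho:=\{y_u:u\in\mathcal U_\rho,\ H(y_u)\le2r\}.$$
Consider the union of those $S_\rho$ that fit in a tube. It also fits in a tube, because the lines meeting a fixed closed ball form a compact set. Add this tube to the family.

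Let $\rho=\|\hat u-u_{\rm des}\|$, so that $y_{\hat u}\in S_\rho$ by (4). If (a) fails, $S_\rho$ fits in no tube. In particular, $\mathcal U_\rho\ne\{\hat u\}$. By uniqueness of $\hat u$, we have $\hat\Psi(u,\hat\theta)>0$ at every other $u\in\mathcal U_\rho$. By continuity $\hat\Psi(\hat u,\hat\theta)=0$, and $\hat u$ minimizes over $\mathcal U_\rho$ the function
$$n\varepsilon\max_iY^i_{u,\hat\theta}+\sum_{i=1}^nY^i_{u,\hat\theta}.$$
Its $n+1$ summands are convex and nonnegative. They therefore have subgradients $v_0,\dots,v_n$ at $\hat u$ with $\sum_j\langle v_j,u-\hat u\rangle\ge0$ on $\mathcal U_\rho$.

Take $u\in\mathcal U_\rho$ with $H(y_u)\le2r$. Then $Y^i_{u,\hat\theta}\le8r$ by (3) and (4). Each $\langle v_j,u-\hat u\rangle$ is at most the value of its summand at $u$, and these values total at most $16rn$. Since the inner products have a nonnegative sum, each has absolute value at most $16rn$.

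For active $i$, the chain rule gives $v_i=g(x^i)^\top p_i$ with $p_i\in\partial\varphi(W^i_{\hat u})$. Also $g(x^i)(u-\hat u)=y_u-y_{\hat u}+W^i_u-W^i_{\hat u}$. Hence (3) gives
$$|\langle p_i,y-y_{\hat u}\rangle|\le16rn+2r\le n^2\qquad\text{for all }y\in S_\rho.$$

Choose $y',y''\in S_\rho$ at maximal distance, which exceeds $n^6$. Choose $y'''\in S_\rho$ at distance more than $n^6$ from the line through them. Write $y'''-y'=t(y''-y')+v$ with $v\perp y''-y'$, so that $|t|\le1$ and $\|v\|>n^6$. The components of $p_i$ in the directions of $y''-y'$ and $v$ have size at most $2n^{-4}$ and $4n^{-4}$. The plane spanned by these two vectors contains a unit vector $e_2$ orthogonal to $e_1$, which proves (b). ∎

### B. CVaR Approximation at the Selected Input

The direction $e_2$ is known to be flat only at active particles. The next lemma controls regions that contain none. It is a conditional form of the scenario argument of [7].

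**Lemma 3 (Regions without Active Particles).** Fix a measurable set $\Omega$ and $\pi\in(0,1)$. Consider the event that Problem 1 is feasible, $\hat\Psi(\hat u,\hat\theta)=0$, all active particles lie in $\Omega$, and $P(\{Z>0\}\setminus\Omega)>\pi$. Its probability is at most
$$(n+1)^{n_u+1}(1-\pi)^{n-n_u-1}.$$

*Proof.* We may assume $P(\Omega^c)>\pi$. Let $J:=\{i:\xi^i\notin\Omega\}$, and let $\hat\Psi_\Omega$ be (2) with $Y^i_{u,\theta}$ replaced by zero for $i\in J$. For $I\subset\{1,\dots,n\}$, minimize $(\|u-u_{\rm des}\|,\theta)$ lexicographically subject to
$$u\in\mathcal U,\qquad\hat\Psi_\Omega(u,\theta)\le0,\qquad\Delta h^i(u)\le\theta\quad(i\in I).$$
Call the solution $(u_I,\theta_I)$. It is unique when it exists.

Every point feasible for $I=J$ is feasible for Problem 1. On the stated event, $(\hat u,\hat\theta)$ is feasible for $I=J$ and is the lexicographic minimizer in Problem 1. It therefore equals $(u_J,\theta_J)$.

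The lexicographically smaller points that satisfy the first two constraints form a convex subset of $\mathbb R^{n_u+1}$. By Helly's theorem, at most $n_u+1$ of the remaining constraints exclude this set. Thus $(\hat u,\hat\theta)=(u_I,\theta_I)$ for some $I\subset J$ with $|I|\le n_u+1$.

Fix $I$, and condition on $J$, on the particles in $\Omega$, and on those indexed by $I$. This determines $(u_I,\theta_I)$. The other particles are independent with law $P(\cdot\mid\Omega^c)$. If $\{\Delta h(u_I)>\theta_I\}\setminus\Omega$ has measure above $\pi$, they all avoid it with probability at most $(1-\pi/P(\Omega^c))^{|J\setminus I|}$. This bound has mean $(1-\pi)^{n-|I|}$. Summing over $I$ finishes the proof. ∎

From now on, let $q:=3$ if $n_x\le5$ or $n_u=1$, and let $q:=n_x-2$ otherwise. We use Bronshtein's theorem [14]: the convex 1-Lipschitz functions from the unit ball of $\mathbb R^k$ to $[-1,1]$ have log covering number at most $C_kt^{-k/2}$ for $0<t\le1$.

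**Lemma 4 (Low-Entropy Surrogate).** There is a finite class $\mathcal G$, independent of the particles, of functions that are $O(r)$ and vanish outside $\mathbb B$, with $\ln N(\mathcal G,t)=\tilde O(t^{-q/2})$ for $0<t\le1$. W.h.p. on $\mathcal E$, some $G\in\mathcal G$ satisfies
$$\max_i|Y^i-G^i|\le1/n,\qquad P|Y-G|=\tilde O(n^{-2/q}).$$

*Proof.* By (3) and (4), $Y\le2r+2\|\xi\|$. The complement of $\mathbb B$ thus contributes at most $1/n$ to $PY$, and we work on $\mathbb B$.

*Case (a) of Lemma 2.* Apply Lemma 1 to each tube. Discretize $u$ in $W_u$ at scale $n^{-2}u_{\max}$, and $\theta\in[-4r,4r]$ at scale $n^{-2}$. This gives $n^{O(1)}$ functions, one of which is within $1/n$ of $Z$. Put their positive parts in $\mathcal G$. This settles $n_u=1$ and $n_x=1$, so assume from now on that both are at least two.

*The class for case (b).* Let $\mathcal H$ consist of the functions from $\{\|w\|\le r\}$ to $[-5r,5r]$ of the following form. Each is a supremum of affine functions whose gradients lie in the unit ball and within $n^{-3}$ of a common affine subspace of codimension two.

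Replace this subspace by a nearby one from a fixed list of size $n^{O(1)}$, and project the gradients onto it. The function changes by $O(rn^{-3})$. It becomes a linear function determined by the subspace, plus a convex $O(1)$-Lipschitz function of $n_x-2\le q$ variables. Bronshtein's theorem gives $\ln N(\mathcal H,t)=\tilde O(t^{-q/2})$ for $n^{-2}\le t\le1$.

Let $\mathcal Z$ consist of the functions $\chi(W_u)-D$ on $\mathbb B$, where $u\in\mathcal U$ and $\chi$ is a maximum of at most $20r$ members of $\mathcal H$. By (3), for each scale $t=2^j/n\le1$ with $j\ge0$, this class has a $t$-net $\mathcal Z_t\subset\mathcal Z$ with $\ln|\mathcal Z_t|=\tilde O(t^{-q/2})$. Add to $\mathcal G$ the zero function and the positive parts of the members of $\mathcal Z_{1/n}$. The stated entropy bound follows.

Put $\pi_t:=4(\ln|\mathcal Z_t|+r^2)/n$. A fixed set of measure above $\pi$ contains no particle with probability at most $e^{-n\pi}$. This fact, Lemma 3 and a union bound give the following w.h.p. in case (b), for all scales $t$ and all $A,A'\in\mathcal Z_t$.

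1. If all active particles lie in $\{A>-t\}$, then $P(Z>0,\ A\le-t)\le\pi_t$.
2. If no particle lies in $\{A'>A_++2t\}$, then this set has measure at most $\pi_t$.
3. If no particle is active, then $P(Z>0)\le4r^2/n$.

By the third statement, $G=0$ works when no particle is active. Assume that some particle is active.

*Two minorants.* Define
$$\varphi_0(w):=\max_{i\text{ active}}\big\{\varphi(W^i_{\hat u})+\langle p_i,w-W^i_{\hat u}\rangle\big\},\qquad Z_0:=\varphi_0(W_{\hat u})-D.$$
Lemma 2 and (4) give $\varphi_0\in\mathcal H$. Moreover, $Z_0\le Z$, and $(Z_0)_+=Y$ at every particle.

Next, let $\ell$ range over the affine functions supporting $\varphi$ at points of $\{\|w\|\le r\}$, and let $m_\ell$ be the slope of $\ell$ along $e_2$. If $|m_\ell|\le n^{-4}$, set $\lambda_\ell=1$. Otherwise choose $\lambda_\ell\in(1/2,1]$ so that $\lambda_\ell|m_\ell|$ is a power of two. Put
$$\varphi_1:=\sup_\ell\{\lambda_\ell\ell+(1-\lambda_\ell)\varphi_0\},\qquad Z_1:=\varphi_1(W_{\hat u})-D.$$
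Group the $\ell$ by the value of $\lambda_\ell m_\ell$, with one group for all the small slopes. There are at most $20r$ groups, and by Lemma 2 the supremum over each belongs to $\mathcal H$. Hence $Z_1\in\mathcal Z$. Evaluating each $\ell$ at its point of support shows that
$$\tfrac12(Z+Z_0)\le Z_1\le Z.\tag{6}$$

*Comparison.* At scale $t$, choose $A,A'\in\mathcal Z_t$ within $t$ of $Z_0,Z_1$ respectively. Active particles satisfy $A>-t$. Every particle satisfies $A'\le Y+t=(Z_0)_++t\le A_++2t$. The first two statements above therefore apply.

Outside a set of measure $2\pi_t$, every point of $\mathbb B$ with $Z>0$ then has $Z_0>-2t$ and $Z_1\le(Z_0)_++4t$. At such points, (6) gives
$$Z\le2Z_1-Z_0\le(Z_0)_++10t.$$
So $Y-(Z_0)_+$, which takes values in $[0,4r]$, exceeds $10t$ on a set of measure $\tilde O(t^{-q/2}/n)$. Summing over the scales $t\ge n^{-2/q}$ and using $q>2$, its integral is $\tilde O(n^{-2/q})$. Take $G=A_+$ at scale $1/n$. ∎

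We also use the maximal inequality [15, Lemma 3.4.2], with brackets obtained from supremum-norm nets. If every $A\in\mathcal A$ satisfies $|A|\le M$ and $PA^2<v^2$, then, for an absolute constant $C$,
$$\mathbb E\sup_{A\in\mathcal A}|(P_n-P)A|\le C\Big(\frac{\mathcal I}{\sqrt n}+\frac{M\mathcal I^2}{v^2n}\Big),\qquad \mathcal I:=\int_0^v\sqrt{1+\ln N(\mathcal A,t)}\,dt.\tag{7}$$
By Markov's inequality, the supremum obeys the same bound w.h.p., up to a factor $\ln n$.

**Theorem 1 (Sufficient Margin).** Let Assumptions 1 and 2 hold, and let $n_x\ge6$. There is a constant $C$ such that
$$p_n\big((\ln n)^C\,n^{-2/(n_x-2)}\big)\to0.$$

*Proof.* Apply (7), with $v$ and $M$ of order $r$, to a minimal $n^{-2/q}$-net of $\mathcal G$. Here $\mathcal I=\tilde O(1+n^{1/2-2/q})$. With Lemma 4 this shows that, in every dimension and uniformly in $s$, w.h.p. on $\mathcal E$,
$$(P-P_n)Y\le\tilde O(n^{-1/2}+n^{-2/q}).\tag{8}$$
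For $n_x\ge6$ and the stated margin with $C$ large, this contradicts (5). ∎

### C. Reuse without an Extra Margin

When $q=3$, the bound (8) is close to the size of the DKW term in (5). To compare the two, we show that $Y$ is nearly contained in a fixed space of dimension at most $n_u+2$.

**Lemma 5 (Finite-Dimensional Approximation).** Let $q=3$, $s=0$ and $\tau:=n^{-0.45}$. There are functions $Y_0,\dots,Y_k$, independent of the particles, with $k\le n_u+1$ and $0\le Y_j\le O(1)+2\|\xi\|$, such that w.h.p. on $\mathcal E$
$$P\Big|Y-\sum_j\lambda_jY_j\Big|=O(\tau)\quad\text{for some }\lambda\in[-1,1]^{k+1}.$$

*Proof.* We have $\Psi(u,\theta)\ge\theta+(H(y_u)-\theta-O(1))/\alpha$ and $R(u)\le H(y_u)+O(1)$. Since $\alpha<1$, it follows that
$$\Psi(u,\theta)\le R(u)+1\ \Longrightarrow\ Y_{u,\theta}\le O(1)+2\|\xi\|.\tag{9}$$

If no input has $R\le-\tau$, let $\mathcal U^*=\mathcal U$. Otherwise, let $u^*$ be the closest such input to $u_{\rm des}$, and let $\mathcal U^*=\mathcal U_\rho$ with $\rho=\|u^*-u_{\rm des}\|$. Applying (9) and Chebyshev's inequality at a minimizer $\theta^*$ of $\Psi(u^*,\cdot)$ gives $\hat\Psi(u^*,\theta^*)\le-\tau+\tilde O(n^{-1/2})<0$ w.h.p. In both cases, therefore, $\hat u\in\mathcal U^*$ w.h.p. on $\mathcal E$.

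If $\mathcal U^*=\{u^*\}$, then $\mathbb P(\mathcal E)=o(1)$ and there is nothing to prove. Otherwise $R\ge-\tau$ on $\mathcal U^*$, by uniqueness of $u^*$ and continuity. Hence $|\Psi|\le\tau$ on the compact convex set
$$S:=\{(u,\theta)\in\mathcal U^*\times\mathbb R:\Psi(u,\theta)\le\tau\}.$$
By (5) and (8), $(\hat u,\hat\theta)\in S$ w.h.p. on $\mathcal E$. We may thus assume that $S$ is nonempty.

Let $k=\dim S$, and let $z_0,\dots,z_k\in S$ span a simplex of maximal volume. Put $Y_j:=Y_{z_j}$, to which (9) applies. By maximality, every $z\in S$ has barycentric coordinates $\lambda_j\in[-1,1]$. Let $\lambda_j^\pm$ be their positive and negative parts, and let $\Lambda:=\sum_j\lambda_j^+=1+\sum_j\lambda_j^-\le k+1$. Then
$$\bar z:=\frac1\Lambda\sum_j\lambda_j^+z_j=\frac1\Lambda\Big(z+\sum_j\lambda_j^-z_j\Big)\in S.$$
By convexity of $z\mapsto Y_z$, the two functions
$$\sum_j\lambda_j^+Y_j-\Lambda Y_{\bar z}\qquad\text{and}\qquad Y_z+\sum_j\lambda_j^-Y_j-\Lambda Y_{\bar z}$$
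are nonnegative. Each has mean at most $2\alpha\Lambda\tau$, because $PY_z=\alpha(\Psi(z)-\theta)$ and the terms in $\theta$ cancel. Their difference is $Y_z-\sum_j\lambda_jY_j$. ∎

**Theorem 2 (Reuse up to Dimension Five).** Let Assumptions 1 and 2 hold, with $\alpha,\delta\in(0,1/2]$. If $n_x\le5$ or $n_u=1$, then
$$\limsup_{n\to\infty}p_n(0)\le\mathbb P\big(\chi^2_{n_u+2}\ge\kappa^2\big),\qquad\kappa^2:=\frac{\ln(2/\delta)}{2\alpha(1-\alpha)}.\tag{10}$$

*Proof.* All estimates below hold w.h.p. on $\mathcal E$. Take $G$ from Lemma 4 and $L:=\sum_j\lambda_jY_j$ from Lemma 5. Set the $Y_j$ to zero outside $\mathbb B$, which changes their integrals by $O(1/n)$. Then $P|G-L|=O(\tau)$, so $P(G-L)^2<n^{-0.4}$.

As $G$ and $\lambda$ vary, the functions $G-L$ and their squares form classes of entropy $\tilde O(t^{-3/2})$. Apply (7) with $v=n^{-0.2}$ to the differences with $P(G-L)^2<v^2$. Then $\mathcal I=\tilde O(n^{-0.05})$, and with Lemma 4 we obtain
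$$|(P-P_n)(Y-L)|=\tilde O(n^{-0.55}).\tag{11}$$
Applying (7) to the squares, with $v$ and $M$ of order $r^2$, gives $P_n(Y-L)^2=O(n^{-0.4})$.

At most $\alpha n$ particles are active, so $P_nY\le\alpha Y_{\max}$. As $\alpha\le1/2$, the empirical variance of $Y$ is at most
$$P_nY\,(Y_{\max}-P_nY)\le\alpha(1-\alpha)Y_{\max}^2.$$
Let $\Gamma$ be the covariance matrix of $(Y_0,\dots,Y_k)$. By Chebyshev's inequality, it differs from the empirical covariance by $O(n^{-0.4})$. Consequently,
$$\sqrt{\lambda^\top\Gamma\lambda}\le\sqrt{\alpha(1-\alpha)}\,Y_{\max}+O(n^{-0.2}).\tag{12}$$

Put $\zeta:=\sqrt n\,(P-P_n)(Y_0,\dots,Y_k)$. Note that $\sqrt n\,\varepsilon=\kappa\sqrt{\alpha(1-\alpha)}$, and that $\sqrt n\,C_{\rm tail}$ has order $r^{-1/2}$. Combining (5), (11) and (12), we find a constant $c>0$ with
$$\langle\lambda,\zeta\rangle\ge\kappa\sqrt{\lambda^\top\Gamma\lambda}+c\,r^{-1/2}.$$

Since $\Gamma$ may be nearly singular, take an independent standard Gaussian vector $\omega$, and put $\zeta':=\zeta+\omega/r$ and $\Gamma':=\Gamma+I/r^2$. The term $cr^{-1/2}$ absorbs both changes w.h.p., so $\langle\lambda,\zeta'\rangle>\kappa\sqrt{\lambda^\top\Gamma'\lambda}$. By Cauchy–Schwarz, $\|\Gamma'^{-1/2}\zeta'\|>\kappa$.

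The vector $\Gamma'^{-1/2}\zeta'$ is distributed as a normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^{k+1}$, with identity covariance and third absolute moment $\tilde O(1)$. By the multivariate Berry–Esseen theorem [16], its probability of lying in any ball is within $\tilde O(n^{-1/2})$ of the standard Gaussian probability. Since $k+1\le n_u+2$, (10) follows. ∎

**Remark 1.** If the right side of (10) is below $\delta$, the filter has confidence $1-\delta$ for all sufficiently large $n$, uniformly over instances. For $\alpha=\delta=0.1$ we have $\kappa^2\approx16.64$, and this holds for $n_u\le8$. The experiment in [1] uses these levels with $n_x=3$ and $n_u=2$, where the bound is about $0.0023$.

**Corollary 1 (Moderate Input Gain).** In any state dimension, (10) holds if the supremum defining $p_n$ is restricted to instances with $L_h\|g(\mu_x)\|_{\rm op}\,u_{\max}\le n^6\sigma$.

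*Proof.* After normalization, all $y_u$ lie in one tube. Lemma 4 then holds with $q=3$ by case (a) alone, and the rest of the argument is unchanged. ∎

## IV. A Counterexample from Dimension Six

We now build a system whose optimal input records which regions of the noise space received no particle. At that input, the barrier rises in exactly those regions. Two state coordinates hold the record, and the other $n_x-2$ carry the noise.

**Theorem 3 (Failure of Reuse).** Let $n_x\ge6$, $n_u\ge2$ and $\gamma\in(0,1]$. There is $c>0$ such that $p_n(s_n)\to1$ whenever $0\le s_n\le c\,n^{-2/(n_x-2)}$. In particular, $p_n(0)\to1$.

*Proof.* Write states as $(y,w)\in\mathbb R^2\times\mathbb R^q$, where $q=n_x-2\ge4$. Let $x=(0,w)$ with $w\sim\mathcal N(0,I_q)$, and let $d=0$. Let $\mathcal U$ be the unit ball, and let $u_{\rm des}$ be the second coordinate vector.

*Cells.* The function
$$\psi(w):=2w_1+\sqrt{1+\|w\|^2}-2$$
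is 3-Lipschitz, has a positive definite Hessian, and satisfies $1<\partial_1\psi<3$. Let $\Theta(w,t)$ be the unique point that agrees with $w$ in coordinates $2,\dots,q$ and has $\psi=t$. The map $\Theta$ is smooth, Lipschitz with an absolute constant, and 1-Lipschitz in $t$.

Since $\gamma>0$, the map $w\mapsto V:=\Theta(w,\gamma\psi(w))$ is a diffeomorphism, so $V$ has a positive continuous density. Fix a cube $Q$ with $P(V\in Q)\le\alpha/2$, and split it into $\lceil n^{1/q}\rceil^q$ equal cubic cells $Q_j$. Each has side $\varrho\asymp n^{-1/q}$ and probability of order $1/n$.

*Dynamics.* Choose labels $a_j\in(0,n^{-3})$ that are linearly independent over the countable field $\mathbb Q(\varepsilon)$. Define a 1-Lipschitz function by $a(v):=\min\{a_j,\operatorname{dist}(v,\partial Q_j)\}$ on $Q_j$, and $a:=0$ outside $Q$. Put
$$V^+:=\Theta\big(w,\gamma\psi(w)+a(V)\big),\qquad f(y,w):=(0,V^+),\qquad gu:=(Mu_1,Mu_2,0),$$
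with $M$ chosen below. Then $\|V^+-V\|\le n^{-3}$. We may take $L_g=0$ and an absolute constant for $L_f$, and we will have $L_h=5$. Thus $\sigma$ depends on neither $n$ nor $M$, and $b:=C_{\rm tail}+\sigma s_n$ is already determined.

*Barrier.* Rescale a fixed smooth function to obtain a bump $\beta_j$ in each cell, with values in $[0,c_1\varrho^2]$. Take it to be supported in the concentric cube of side $\varrho/2$, and maximal on the concentric cube of side $\varrho/4$. Its Hessian is $O(c_1)$. For a small constant $c_1$ and every set $E$ of cell indices,
$$\psi_E:=\psi+\sum_{j\in E}\beta_j$$
is convex and 4-Lipschitz, with $\psi\le\psi_E\le\psi+1$.

To each vector of cell counts $(\nu_j)$ with $\sum_j\nu_j\le n$, associate the number
$$t=b+\frac1\alpha\Big(\frac1n\sum_j\nu_ja_j+\varepsilon\max_{j:\nu_j>0}a_j\Big),\tag{13}$$
where an empty maximum is zero. These numbers form a finite set $T\subset(0,1/2)$. The coefficient of $a_j$ inside the parentheses vanishes exactly when $\nu_j=0$. By linear independence, $t$ therefore determines the set $E_t$ of empty cells.

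Put $v_t:=(t,\sqrt{1-t^2})$, and choose $M\ge2$ with $M(1-\langle v_t,v_{t'}\rangle)\ge1$ for all distinct $t,t'\in T$. Define
$$h(y,w):=-\frac{y_1}{M}+\max\Big\{\psi(w),\ \max_{t\in T}\big[\psi_{E_t}(w)+\langle y,v_t\rangle-M\big]\Big\}.$$
This function is convex and 5-Lipschitz. Also $h(0,w)=\psi(w)$, so the mean state is safe, with $h(\mu_x)=-1$.

Let $u^t:=(v_t,0,\dots,0)\in\mathcal U$. Since $\psi(V^+)-\gamma\psi(w)=a(V)$, the choice of $M$ gives
$$\Delta h(u)\ge a(V)-u_1\quad\text{for all }u,\qquad \Delta h(u^t)=a(V)-t+\sum_{j\in E_t}\beta_j(V^+).\tag{14}$$

*The selected input.* The following three events hold with probability tending to one.

1. No $V^i$ is within $n^{-3}$ of a cell boundary. This fails with probability $O(n^{-2}/\varrho)$.
2. Fewer than $(\alpha-\varepsilon)n$ of the $V^i$ lie in $Q$, by the law of large numbers.
3. At least $c_2n$ cells are empty, for a constant $c_2>0$. The expected number of empty cells has order $n$, and changing one particle changes their number by at most one, so McDiarmid's inequality applies.

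Assume these events, and let $t$ be given by (13) for the observed counts. Evaluate (2) with the values $a(V^i)-u_1$ in place of $\Delta h^i(u)$. By the second event, the minimum over $\theta$ is attained at $\theta=-u_1$. By the first, it equals $t-u_1$. Since (2) is nondecreasing in each $\Delta h^i(u)$, (14) shows that every feasible input has $u_1\ge t$.

If $\beta_j(V^+)>0$, then $V\in Q_j$. The bumps of empty cells therefore vanish at every particle, and (14) shows that $u^t$ is feasible. It is also the point of $\{u\in\mathcal U:u_1\ge t\}$ closest to $u_{\rm des}$. Hence $\hat u=u^t$.

*Its risk.* Each bump satisfies $P\beta_j(V^+)\asymp\varrho^2/n$. By (14) and the third event, there is a constant $c_3>0$ with
$$R(\hat u)\ge P\Delta h(\hat u)\ge c_3n^{-2/q}-C_{\rm tail}-\sigma s_n-O(n^{-3}).$$
Because $q\ge4$, we have $C_{\rm tail}=O((n\ln n)^{-1/2})=o(n^{-2/q})$. With $c=c_3/(2\sigma)$, the right side is positive for large $n$. ∎

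**Remark 2 (Nonsingular Noise).** Theorem 3 also holds with positive definite covariances. For fixed $n$, take $\Sigma_x=\operatorname{diag}(\eta I_2,I_q)$ and $\Sigma_d=\eta I$, and let $\eta\to0$. Both $R$ and $\min_\theta\hat\Psi(\cdot,\theta)$ converge uniformly on $\mathcal U$. On the three events above, $(1/2,0,\dots,0)$ is strictly feasible in the limit, so $\hat u$ converges too. Its risk is therefore positive for small $\eta$, and Fatou's lemma transfers the probability bound.

**Remark 3 (What Fails).** In the construction, $P(\Delta h(\hat u)>0)\le P(V\in Q)\le\alpha/2$. The chance constraint thus still holds, although the CVaR certificate is false. Solving again with new particles reproduces the failure with probability tending to one. By Corollary 1, such a failure requires a very large gain $M$.

## V. Conclusion

We determined when the particle CBF filter of [1] can certify its own input, asymptotically and in the worst case over systems with a convex Lipschitz barrier. Up to five states, or with one input, its existing corrections limit the probability of a false certificate to the chi-squared tail (10). From six states and two inputs on, with a positive decay rate, that probability can tend to one, and the missing margin is $n^{-2/(n_x-2)}$ up to logarithms.

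The results give no explicit particle count, and we do not claim that the bound (10) is attained. The counterexample uses a nonlinear drift to label the particles. Whether exactly linear dynamics can produce the same failure remains open.
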